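# A Phase Transition in the Simulation Cost of Efficient Influence Functions with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo efficient influence functions (MC-EIF) replace analytic derivations by simulation, with an error bound that grows with the number of parameters. We determine the best dimension-free guarantee in a basic latent variable problem. The target is a mean. Each record is complete with probability $\delta$ and is otherwise reduced, completely at random, to one of $K\ge2$ equally likely views. An algorithm accesses the fitted model only through exact marginal probabilities and conditional samples, with a budget of $M$ queries per record.

Let $\delta_K=(K-2)/(2K-2)$. The minimax mean squared error of approximating the influence function has order $1/M$ if $\delta>\delta_K$, order $(\log M)^2/M$ if $\delta=\delta_K$, and order $(\log M/M)^\omega$ if $\delta<\delta_K$, where $\omega=\frac2\pi\arccos(1-\delta/\delta_K)$. For $K\ge3$, an unbiased estimator that guarantees a fixed fraction of full efficiency needs $\exp\{(C+o(1))/\sqrt\delta\}$ queries per record as $\delta\to0$, and we find $C$ exactly. For $K=2$, polynomially many queries suffice.

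## 1. Introduction

Agrawal, Witty, Zane and Bingham (2024) showed that a probabilistic programming system can approximate an efficient influence function (EIF) by simulating a Fisher information matrix and solving a linear system. For a well-conditioned model with $p$ parameters, their Theorem 3.8 gives squared error of order $p\log p$ divided by the number of simulations. Their Appendix E proposes extensions to latent variables, through nested Monte Carlo, and to infinite-dimensional models.

These extensions call for a guarantee that does not depend on $p$. One might expect a good inference engine to provide it, since posterior sampling estimates conditional expectations at the usual Monte Carlo rate in any dimension. We show that this expectation is correct on only one side of a sharp threshold.

**Contributions.** We study the missing data model described in the abstract, with black-box access to exact inference.

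1. We construct a dimension-free Monte Carlo EIF and prove a matching lower bound for all adaptive algorithms, including logarithmic factors (Theorem 3.2). With three views, the usual Monte Carlo rate is attainable exactly when more than a quarter of the records are complete.
2. We find the exact exponential cost of a prescribed efficiency for unbiased estimators as $\delta\to0$, when $K\ge3$ (Theorem 4.1).

The lower bounds are worst-case statements, and their models grow with the budget. They therefore do not contradict the finite-dimensional theorem of Agrawal et al. They determine how far its dimension dependence can be removed using inference queries.

**Outline.** Section 2 defines the problem. Section 3 gives the algorithm and the minimax rates, and Section 4 treats statistical efficiency. Section 5 constructs the hard models. Proofs are in Appendix A.

### 1.1 Related Work

The EIF for missing data and its computation by successive approximation are classical (Robins, Rotnitzky and Zhao, 1994; Tsiatis, 2006). Berrett (2024) attains efficiency for nonmonotone patterns by iterated regression under smoothness assumptions. Xu et al. (2025) study a tractable approximation and its efficiency gap. Luedtke (2024) automates EIFs for compositions of differentiable primitives. Wang and Robins (1998) quantify the loss from finitely many imputations in fixed parametric models. We know of no earlier dimension-free minimax analysis of the number of conditional simulations.

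Nested Monte Carlo theory usually fixes the nesting depth (Rainforth et al., 2018; Syed and Wang, 2023), whereas the EIF here involves every depth. Query lower bounds are known for sparse linear systems and matrix functions (Andoni, Krauthgamer and Pogrow, 2019; Montanaro and Shao, 2024). The latter are exponential in a polynomial approximation degree and are the closest precedent for Theorem 4.1. They concern different oracles and do not give our threshold or exponents.

Several of our tools are borrowed. The algorithm combines random-walk matrix inversion (Forsythe and Leibler, 1950) with multilevel sampling (Giles, 2008). Solving a bias–variance problem by complex analysis follows work on population recovery, where a similar transition occurs (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). Lu (2026) obtains a continuously varying exponent in high-dimensional regression. Our lower bound uses random lifts (Amit and Linial, 2002) and the principle that adaptation does not help in Gaussian linear problems (Traub, Wasilkowski and Woźniakowski, 1988).

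## 2. Problem Statement

### 2.1 A Latent Variable Model

**Data and Target.** A full record is $W=(Y,X_1,\dots,X_K)$, with $Y$ real. The views $X_r$ may be arbitrarily dependent, so they can represent overlapping sets of variables. The target is $\psi(P)=\mathbb E_PY$.

Fix $\delta\in(0,1)$ and put $b=(1-\delta)/K$. A pattern $R$, independent of $W$, equals $0$ with probability $\delta$ and each $r\in\{1,\dots,K\}$ with probability $b$. The observation $O$ is $(0,W)$ if $R=0$ and $(r,X_r)$ if $R=r$.

We let $P$ range over finitely supported laws with $\operatorname{Var}_P Y>0$, with no bound on the support size. It plays the role of the fitted model.

### 2.2 The Influence Function

Write $E_r=\mathbb E_P[\,\cdot\mid X_r]$, and define

$$
\mathcal I=\delta\,\mathrm{Id}+b\sum_{r=1}^K E_r,\qquad h=\mathcal I^{-1}Y,\qquad H(O)=\mathbb E_P[h(W)\mid O].
$$

The information operator $\mathcal I$ has spectrum in $[\delta,1]$. The EIF is $\varphi_P=H-\psi(P)$. This is the inverse Fisher formula used by MC-EIF, applied to the multinomial model on the support of $P$. The efficiency bound is

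$$
V(P)=\langle Y-\psi,\mathcal I^{-1}(Y-\psi)\rangle\in[\operatorname{Var}Y,\ \delta^{-1}\operatorname{Var}Y].
$$

The analytic one-step estimator based on $N$ observations is

$$
\hat\psi_\infty=\psi(P)+\frac1N\sum_i\varphi_P(O_i)=\frac1N\sum_iH(O_i).
$$

### 2.3 The Problem: Inference Has a Budget

**Definition 2.1** (Inference oracle). A query assigns values to any subset of $Y,X_1,\dots,X_K$. The oracle returns their exact probability under $P$. If that probability is positive, it also returns an independent full record drawn from the corresponding conditional law.

An algorithm sees $O_1,\dots,O_N$ and makes at most $NM$ queries in total. It may randomize, adapt, share queries among records, and compute without limit. It has no other access to $P$.

**Definition 2.2** (Simulation risk). For independent observations generated from $P$, let

$$
\mathcal R(N,M)=\inf_{\hat\psi}\sup_P\frac{N\,\mathbb E_P(\hat\psi-\hat\psi_\infty)^2}{\operatorname{Var}_PY},
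$$

where the infimum is over these algorithms.

## 3. Dimension-Free Monte Carlo Influence Functions

### 3.1 The EIF as a Function of a Random Walk

**Notation.** Let $\mathcal H$ be the space of tuples $a=(a_r(X_r))_r$, with $\|a\|^2=K^{-1}\sum_r\mathbb Ea_r^2$. Define

$$
Jf=(E_rf)_r,\qquad g=JY,\qquad (Aa)_r=\frac1{K-1}\sum_{r'\ne r}E_ra_{r'},
$$

$$
\lambda(z)=\frac{1+(K-1)z}{K},\qquad \kappa(z)=\delta+(1-\delta)\lambda(z).
$$

Then $JJ^*=\lambda(A)$ and $\mathcal I=\delta+(1-\delta)J^*J$. Thus $A$ is self-adjoint, with spectrum in $\mathcal S=[-1/(K-1),1]$. The values of $H$ on incomplete and complete records are, respectively,

$$
a=Jh=\kappa(A)^{-1}g,\qquad h=\frac1\delta\Big(Y-b\sum_ra_r\Big).\tag{1}
$$

The operator $A$ describes a walk on views. From $(r,x)$, draw a record given $X_r=x$, note its outcome, and move to one of its other $K-1$ views, chosen uniformly. If the successive outcomes are $Y_0,Y_1,\dots$, then $Y_k$ has conditional mean $(A^kg)_r(x)$.

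The Taylor coefficients of $1/\kappa$ alternate in sign. They are absolutely summable exactly when

$$
\delta>\delta_K:=\frac{K-2}{2(K-1)}.
$$

Below this threshold they grow exponentially, and so does the noise in the naive random-walk estimator.

### 3.2 Approximating the EIF by Simulation

We replace $1/\kappa$ by a function that is close to it on $\mathcal S$ and controlled on the unit disc. Below, $\|\cdot\|_\infty$ is the supremum over that disc, and norms of random elements of $\mathcal H$ also average over the simulations.

**Lemma 3.1.** Let $q$ be analytic in the unit disc, with real coefficients. Suppose $\|q^{(j)}\|_\infty\le Bs^j$ for $j=0,1,2$, where $s\ge1$. With $M'\ge4s$ conditional draws at any given view, one can compute an estimate $\hat a$ satisfying

$$
\|\hat a-q(A)g\|^2\le C\,\frac{B^2s}{M'}\operatorname{Var}Y,
$$

where $C$ is universal.

**Algorithm 1.** Give each evaluation of $\hat a$ a budget of $\lfloor M/K\rfloor$ fresh draws.

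1. For an incomplete record $(r,x)$, set $\hat H=\hat a_r(x)$.
2. For a complete record, set $\hat H=\delta^{-1}\{Y-b\sum_r\hat a_r(X_r)\}$.
3. Return the average of $\hat H$ over the $N$ records.

Appendix A.2 specifies $q$ and $\hat a$ in each regime.

### 3.3 Matching Guarantees and Lower Bounds

**Theorem 3.2.** Fix $K\ge2$ and $\delta\in(0,1)$ in the model of Section 2. For all $N\ge1$ and $M\ge M_0(K,\delta)$,

$$
\mathcal R(N,M)\asymp
\begin{cases}
1/M,&\delta>\delta_K,\\[2pt]
(\log M)^2/M,&\delta=\delta_K,\\[2pt]
(\log M/M)^{\omega},&\delta<\delta_K,
\end{cases}
\qquad
\omega=\frac2\pi\arccos\Big(1-\frac{\delta}{\delta_K}\Big).
$$

The constants depend only on $K$ and $\delta$. Algorithm 1 attains these rates. The same rates hold for approximating $\varphi_P(O)$ at one random observation using $M$ queries.

For $K=3$, the exponent is $2/3$ at $\delta=1/8$ and about $0.18$ at $\delta=0.01$. Since the rates do not depend on $N$, sharing work across records improves the worst case by at most a constant factor. This includes fitting a regression to the simulations.

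## 4. The Cost of Automated Efficient Inference

Call an algorithm *unbiased* if its mean is $\psi(Q)$ whenever its oracle describes $P$ and its data come from any $Q\ll P$. This rules out ignoring the data and reporting the fitted model's mean.

Algorithm 1 is unbiased because its simulated terms cancel in expectation. If $dQ/dP\le1+\epsilon$, its variance under $Q$ is at most $1+\epsilon$ times its variance under $P$.

For a centered function $\ell(W)$, differentiating the unbiasedness identity along $dQ=(1+t\ell)\,dP$ gives

$$
\mathbb E_P\Big[\hat\psi\sum_i\mathbb E_P[\ell\mid O_i]\Big]=\mathbb E_P[Y\ell].\tag{2}
$$

Taking $\ell=h-\psi$ yields

$$
N\operatorname{Var}_P\hat\psi=V(P)+N\,\mathbb E_P(\hat\psi-\hat\psi_\infty)^2.\tag{3}
$$

Theorem 3.2 therefore also gives the minimax excess over the efficiency bound among unbiased estimators. When complete records are rare, we can identify the cost of efficiency more precisely.

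**Theorem 4.1.** Fix $\eta\in(0,1)$. Let $M^*$ be the smallest budget per record for which some unbiased algorithm satisfies $N\operatorname{Var}_P\hat\psi\le V(P)/\eta$ for every $P$. For fixed $K\ge3$, uniformly in $N$,

$$
\lim_{\delta\to0}\sqrt\delta\,\log M^*=\frac\pi2\sqrt{\frac{K-2}{K-1}}\ \operatorname{artanh}\sqrt\eta .
$$

For $K=2$, we have $M^*\le C_\eta\delta^{-4}$.

With exact Fisher-vector products, conjugate gradients reduces its error by a constant factor in $O(\delta^{-1/2})$ steps. For $K\ge3$, the simulation cost of efficiency is exponential in that same quantity.

## 5. Models That Are Hard to Debias

Let $\nu$ be a signed measure with finitely many nonzero masses $\nu_j$ at rational points $z_j$ in the interior of $\mathcal S$. Put

$$
\lambda_j=\lambda(z_j),\qquad v_j=|\nu_j|^{1/2}\lambda_j^{-1/4},\qquad u_j=\nu_j/v_j.
$$

**Hidden Types.** For each $j$, draw $L$ independent vectors $T^{jl}\in[K]^K$. With probability $\lambda_j$, a vector is constant with a uniform value. Otherwise it is a uniform permutation. Fix a function $\zeta$ with mean zero and variance one under the uniform law on $[K]$, and set

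$$
Z_r^j=L^{-1/2}\sum_l\zeta(T_r^{jl}),\qquad \bar Z^j=K^{-1}\sum_rZ_r^j.
$$

The type $T_r=(T_r^{jl})_{j,l}$ is uniform on a finite set $\mathcal T$. For $r'\ne r$, we have $\mathbb E[Z_{r'}^j\mid T_r]=z_jZ_r^j$.

Realize these variables on a finite uniform probability space $\Omega$. Replicate its points so that $n_0=|\Omega|/|\mathcal T|\ge L$.

**Visible Records.** Independently choose uniform permutations $\varsigma_{o,r}$ of $[n]$, uniform bijections $\iota_r:\mathcal T\times[n]\to[n|\mathcal T|]$, and standard normal variables $\xi_{o,i}$. Fix $\sigma>0$. Let $P$ be uniform on the records indexed by $(o,i)\in\Omega\times[n]$, where

$$
X_r=\iota_r\big(T_r(o),\varsigma_{o,r}(i)\big),\qquad Y=\sigma\xi_{o,i}+\sum_jv_j\bar Z^j(o).
$$

Almost surely, $Y$ distinguishes all records. Each value of $X_r$ belongs to $n_0$ records, one for each $o$ of the matching type. Consequently,

$$
E_r\bar Z^j=\lambda_jZ_r^j,\qquad \mathcal I\bar Z^j=\kappa(z_j)\bar Z^j,\qquad \operatorname{Var}\bar Z^j=\lambda_j.\tag{4}
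$$

Define

$$
\Lambda=\int\sqrt\lambda\,d|\nu|,\qquad \Gamma=\int\frac{\sqrt\lambda}{\kappa}\,d|\nu|,\qquad \Delta=\int\frac\lambda\kappa\,d\nu,\qquad m_k=\int\lambda z^k\,d\nu,
$$

$$
\mu=\max_{0\le k<NM}|m_k|,\qquad \Xi=\frac{\Lambda}{1-\delta}+\frac{M\mu^2}{(1-\delta)^2\sigma^2}.
$$

Moving a view's hidden vector $Z_r=(Z_r^j)_j$ by $u$ changes the signal part of its EIF by $\Delta$. It changes the mean of an outcome simulated $k$ steps away by only $m_k$. The next lemma turns this discrepancy into a lower bound.

**Lemma 5.1.** Fix $N,M,\nu,\sigma$ and a vector $\theta$. Let $S$ be the sum of $\theta\cdot Z_{R_i}$ over the incomplete observations, plus the sum of any fixed linear function of $Z$ over the complete observations. Then

$$
\liminf_{L\to\infty}\liminf_{n\to\infty}\ \inf_{\hat S}\mathbb E(\hat S-S)^2\ge\frac{N(u\cdot\theta)^2}{\Xi}.
$$

The infimum is over algorithms making at most $NM$ queries. The expectation includes the random choice of $P$.

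## 6. Conclusion

In this missing data model, exact inference queries always permit a dimension-free approximation of the EIF. They permit the usual Monte Carlo rate exactly when $\delta>\delta_K$. Improving on these rates requires restrictions on the fitted model, such as bounded dimension or smoothness, or access beyond the oracle, such as its source code. We have not determined the rates for unequal pattern probabilities.

## A. Proofs

### A.1 Proof of Lemma 3.1

Start the walk at a uniformly chosen view of a record drawn from $P$. Then $(Y_k)$ is stationary. Its spectral measure has total mass $\operatorname{Var}Y$, so every polynomial $f(z)=\sum f_kz^k$ satisfies

$$
\operatorname{Var}\Big(\sum_kf_kY_k\Big)\le\|f\|_\infty^2\operatorname{Var}Y.\tag{5}
$$

This also bounds the expected variance conditional on the starting view. The conditional mean is $f(A)g$.

Let $d_i=2^i\lceil s\rceil$. Convolve $q$ on the circle with a Jackson kernel of degree less than $d_i$. This kernel is even and nonnegative, with second moment $O(d_i^{-2})$. We obtain a real polynomial $q_i$ with $\|q-q_i\|_\infty\le CB4^{-i}$. Adding a constant, we may also assume $q_i(1)=q(1)$. Set $q_{-1}=0$.

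Estimate $(q_i-q_{i-1})(A)g$ by averaging $\lfloor M'/(2\cdot4^id_0)\rfloor$ independent walks of length $d_i$. Sum these estimates over $i\le I$, where $I$ is the last level with at least one walk.

The cost is at most $\sum_iM'2^{-i-1}\le M'$. By (5), the variance is at most

$$
CB^2\frac{s}{M'}\sum_i16^{-i}4^i\operatorname{Var}Y.
$$

Since $(q-q_I)(A)$ annihilates constants, the squared bias is at most $CB^216^{-I}\operatorname{Var}Y$. Finally, $4^{-I}\le Cs/M'$. ∎

### A.2 Proof of the Upper Bounds in Theorems 3.2 and 4.1

Take $q=(1-\chi)/\kappa$, where $\chi(1)=0$. By (1), a deterministic error $f\in\mathcal H$ in $a$ produces mean squared error

$$
(1-\delta)\|f\|^2+\frac{b^2}\delta\mathbb E\Big(\sum_rf_r\Big)^2=\frac{1-\delta}{\delta}\langle f,\kappa(A)f\rangle
$$

in $H$. By Cauchy–Schwarz, a random error produces at most $\|f\|^2/\delta$.

The bias of $q(A)g$ is $f=-(\chi/\kappa)(A)J(Y-\psi)$. Use the identity $J^*F(JJ^*)J=J^*J\,F(J^*J)$, followed by Minkowski's inequality, to obtain

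$$
\|\hat H-H\|_2\le\sqrt V\,\sup_{\mathcal S}\Big(\frac{1-\delta}\delta\lambda\chi^2\Big)^{1/2}+\delta^{-1/2}\|\hat a-q(A)g\|.\tag{6}
$$

The errors $\hat H-H$ are independent and centered across records. Hence $N\mathbb E(\hat\psi-\hat\psi_\infty)^2=\|\hat H-H\|_2^2$.

**The case $\delta>\delta_K$.** Take $\chi=0$. Since $\kappa$ has no zero in the closed disc, Lemma 3.1 gives the rate $1/M$. If $K=2$, then $|\kappa|\ge\delta$ on the disc, and we may take $B=s=1/\delta$. The squared error is at most $C\delta^{-4}\operatorname{Var}Y/M$. With (3), this proves the last assertion of Theorem 4.1.

**The case $\delta=\delta_K$.** Here $K\ge3$ and $\kappa=b(K-1)(1+z)$. Take $\chi=((1-z)/2)^d$ with $d=\lceil2\log M\rceil$. On $\mathcal S$, we have $\chi^2\le(3/4)^{2d}\le1/M$. Up to a constant factor, the coefficients of $q$ are

$$
f_k=(-1)^k\Pr\{\mathrm{Bin}(d,1/2)>k\}.
$$

For $z\in[-1/2,1]$, we have $|\sum_{j\ge1}f_{k+j}z^{j-1}|\le2$. This follows from the alternating series bound when $z\ge0$ and a geometric bound when $z<0$.

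After centering $Y$, the walk satisfies $\operatorname{Cov}(Y_0,Y_j)=\langle g,A^{j-1}g\rangle$ for $j\ge1$. Thus $\operatorname{Var}(\sum f_kY_k)\le5d\operatorname{Var}Y$. Averaging $\lfloor M/(Kd)\rfloor$ walks gives the rate $d^2/M$.

**The case $\delta<\delta_K$.** Introduce the coordinates

$$
\beta=\frac K{K-2},\qquad z=\frac{c-\beta}{c+\beta},\qquad c=\cosh y,\qquad c_*=1-\frac\delta{\delta_K}=\cos\alpha,
$$

with $0<\alpha<\pi/2$. The disc corresponds to $\operatorname{Re}c>0$, or to $|\operatorname{Im}y|<\pi/2$ modulo $y\mapsto-y$. Real $y$ parametrizes $\mathcal S\setminus\{1\}$. Direct substitution gives

$$
\lambda=\frac{c-1}{c+\beta}=\frac{2\sinh^2(y/2)}{c+\beta},\qquad \kappa=\frac{c-c_*}{c+\beta},\qquad \frac{1-\delta}\delta=\frac{c_*+\beta}{2\sin^2(\alpha/2)}.\tag{7}
$$

For $s\ge1$, set

$$
U(c)=\frac{\sin(sy)}{\sinh(y/2)},\qquad \chi=\Big(\frac{c_*+\beta}{c+\beta}\Big)^2\frac{\sin(\alpha/2)}{\sinh(s\alpha)}\,U(c).
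$$

The function $U$ is even in $y$, so it is analytic for $c\notin(-\infty,-1]$. Also, $\chi=1$ at $c_*$, so $q$ is analytic in the disc. On $\mathcal S$, (7) gives

$$
\frac{1-\delta}\delta\lambda\chi^2=\Big(\frac{c_*+\beta}{c+\beta}\Big)^5\frac{\sin^2(sy)}{\sinh^2(s\alpha)}\le\frac1{\sinh^2(s\alpha)}.
$$

We next bound derivatives. The maximum principle gives $|U|\le Ce^{\pi s/2}$ on the strip $|\operatorname{Im}y|\le\pi/2+1/s$. For $\operatorname{Re}c\ge0$, the image of this strip contains the disc of radius $\max(1,|c|)/(4s)$ about $c$. Indeed, if a point $c'$ of that disc corresponds to imaginary part $\pi/2+t$ with $t>0$, then

$$
\sin t\le\frac{|\operatorname{Re}c'|}{\max(1,|c'|)}\le\frac1{3s}.
$$

Cauchy's estimates now give $|U^{(j)}(c)|\le Ce^{\pi s/2}\{s/(1+|c|)\}^j$ for $j\le2$. Since $c+\beta=2\beta/(1-z)$, the chain rule yields

$$
\|\chi^{(j)}\|_\infty\le Cs^j\frac{e^{\pi s/2}}{\sinh(s\alpha)},\qquad j=0,1,2.
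$$

On the unit circle, $|\kappa|\ge c_*/\beta$. The maximum principle therefore gives the same bounds for $q$, with a constant depending only on $K$ and a positive lower bound for $c_*$. Lemma 3.1 and (6) imply

$$
\|\hat H-H\|_2\le\frac{\sqrt V}{\sinh(s\alpha)}\left(1+C\sqrt{\frac{se^{\pi s}}{\delta M}}\right).\tag{8}
$$

For fixed $\delta$, choose $se^{\pi s}=M$. Since $\omega=2\alpha/\pi$, the squared error is $O((\log M/M)^\omega)\operatorname{Var}Y$.

For Theorem 4.1, let $\delta\to0$ with

$$
(\alpha/\pi)\log M\to\tau\in(0,\infty).\tag{9}
$$

Choose $se^{\pi s}=\delta^2M$. Then $s\alpha\to\tau$, and (3) and (8) give efficiency at least $\tanh^2\tau-o(1)$, uniformly in $P$ and $N$.

In every regime, $\varphi_P$ can be approximated by reserving half the budget to estimate $\psi(P)$. This adds squared error $O(\operatorname{Var}Y/M)$. ∎

### A.3 Proof of Lemma 5.1

**Step 1: reduction to a forest.** Call a pair $(r,x)$ a *name*. Consider an experiment with two moves.

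- *Opening a root* creates a name with a fresh uniform type.
- *Extending a name* in view $r$ draws $o\in\Omega$ conditionally on its type. It displays an outcome with fresh Gaussian noise and creates $K-1$ new names carrying the other types of $o$.

Types remain hidden. An incomplete observation is a root. A complete observation is a root with one free extension.

This experiment can emulate the oracle. Give new names uniformly random unused labels. If the algorithm mentions an unused valid label, open a root with that label. Answer a query fixing one name by extending it, and answer an unconditional query by opening and extending a root. The returned probabilities are the known constants $1/(n|\mathcal T|)$ and $1$. For any other query, return a matching displayed record with probability value $1/(n|\Omega|)$ if one exists, and return zero otherwise.

To compare this emulator with the true oracle, generate $P$ by deferred decisions. Whenever a name is displayed or mentioned, privately expose its $n_0$ records and their names. The number of exposures is bounded independently of $n$. Each exposure reads an unused entry of a uniform permutation or bijection. Hence, with probability $1-O(1/n)$, no exposure hits an earlier name and the algorithm never guesses a privately exposed label.

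On this event, the exposed incidence graph is a forest, and the displayed part of each component is connected. Two displayed names therefore share a record only if they were displayed together in it, and that record is unique. An undisplayed outcome has a continuous conditional law, so it is almost surely never guessed.

Finally, the probability that some single-name query repeats a displayed record is at most $(N+NM)^2/n_0$. The two experiments, including their types, can thus be coupled with failure probability

$$
(N+NM)^2/n_0+O_L(1/n),
$$

uniformly over algorithms.

**Step 2: a Gaussian limit.** Truncate the loss at a constant $C_0$. Condition on the observation patterns and on the internal randomness of the algorithm and emulator. There are finitely many possible sequences of moves.

For each fixed sequence, the central limit theorem applies to its array of $Z$-values as $L\to\infty$. In the Gaussian limit, extending view $r$ produces

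$$
Z_{r'}^j=z_jZ_r^j+\text{an innovation independent of the past},\qquad r'\ne r.\tag{10}
$$

Independence holds because, before taking the limit, the innovations have conditional mean zero given the past.

The contribution of this sequence to the truncated risk is $\mathbb E\Phi(Z)$. Here $\Phi$ integrates the truncated loss over those outcome vectors that make the algorithm choose this sequence. The integrating density is Gaussian, with covariance $\sigma^2\mathrm{Id}$ and mean linear in $Z$. Since $S$ is also linear in $Z$, the function $\Phi$ is bounded and Lipschitz, uniformly over algorithms.

Weak convergence is uniform over such functions. It therefore suffices to bound the truncated risk in the Gaussian experiment (10).

**Step 3: the posterior variance.** We have $|u|^2=\Lambda$. Decompose the hidden vector of the $i$th incomplete observation as $t_iu+Z_i^\perp$, where $t_i\sim N(0,1/\Lambda)$ is independent of $Z_i^\perp$.

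Reveal all the $Z_i^\perp$, all other roots and all innovations. By (10), an outcome at depth $k$ in the tree of observation $i$ is a known quantity plus

$$
m_kt_i+\sigma\xi.
$$

Here an extension of the root has depth zero. Adaptive choices add no factor depending on the $t_i$ to the likelihood. If this tree receives $k_i$ extensions, the $t_i$ are therefore independent Gaussians under the posterior, with precisions at most $\Lambda+k_i\mu^2/\sigma^2$.

Let $N'$ count the incomplete observations. The target $S$ is a known quantity plus $(u\cdot\theta)\sum_it_i$. Since $\sum k_i\le NM$, Cauchy–Schwarz bounds its posterior variance below by

$$
(u\cdot\theta)^2\frac{N'^2}{N'\Lambda+NM\mu^2/\sigma^2},
$$

interpreted as zero if $N'=0$.

For a Gaussian posterior, the mean minimizes truncated squared loss, and the minimum increases with the variance. Let $C_0\to\infty$. The last display is convex in $N'$, and $\mathbb EN'=(1-\delta)N$. Jensen's inequality completes the proof. ∎

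### A.4 Two Consequences of Lemma 5.1

In this subsection, $o(1)$ refers to $n\to\infty$ followed by $L\to\infty$. Let $F=\operatorname{diag}(\kappa(z_j)/\lambda_j)$. The definitions give

$$
v^\top F^{-1}v=\Gamma,\qquad u^\top F^{-1}v=\Delta,\qquad \frac\Lambda{1-\delta}-u^\top F^{-1}u=\frac{\delta\Gamma}{1-\delta}.\tag{11}
$$

Averaging over the centered variables $\xi$ also gives

$$
\mathbb E\operatorname{Var}_PY\le\sigma^2+\Lambda,\qquad \mathbb EV(P)\le\Gamma+\sigma^2/\delta,\qquad \mathbb E\psi(P)^2=o(1).
$$

**Arbitrary algorithms.** Since $\mathbb E\|E_r\xi\|_2^2=1/n_0$, we have $\mathcal I^{-1}\xi=\xi/\delta+o(1)$ in mean square. By (4), up to an error vanishing in mean square, $H$ equals $(F^{-1}v)\cdot Z_r$ on an incomplete record. On a complete record it equals $Y/\delta$ plus a fixed linear function of $Z$.

The terms $Y/\delta$ are observed. Lemma 5.1 with $\theta=F^{-1}v$ therefore gives

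$$
\mathcal R(N,M)\ge\frac{\Delta^2}{(\sigma^2+\Lambda)\,\Xi}.\tag{12}
$$

Since $\mathbb E\psi(P)^2=o(1)$, the same bound holds for approximating $\varphi_P$.

**Unbiased algorithms.** Let $\ell=\sum_j\theta_j\bar Z^j/\lambda_j$ and $S=\sum_i\mathbb E_P[\ell\mid O_i]$. Equations (4) and (2) give $\mathbb ES^2=N\theta^\top F\theta$ and $\mathbb E[\hat\psi S]=v\cdot\theta$. Apply Lemma 5.1 to $\hat S=N\hat\psi$:

$$
N\,\mathbb E\operatorname{Var}_P\hat\psi\ge2v\cdot\theta-\theta^\top(F-uu^\top/\Xi)\theta-o(1).
$$

The matrix is positive definite by (11). Maximize over $\theta$ using the Sherman–Morrison formula, and compare with $\mathbb EV(P)$. This yields

$$
\sup_P\frac{N\operatorname{Var}_P\hat\psi}{V(P)}\ge\frac1{\Gamma+\sigma^2/\delta}\left[\Gamma+\frac{\Delta^2}{\dfrac{\delta\Gamma}{1-\delta}+\dfrac{M\mu^2}{(1-\delta)^2\sigma^2}}\right].\tag{13}
$$

Both (12) and (13) extend to finite signed measures with countably many atoms in the interior of $\mathcal S$. Truncating the measure and moving its atoms to rational points changes the finitely many relevant integrals arbitrarily little.

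### A.5 Proof of the Lower Bounds in Theorem 3.2

Take $\sigma=1$. A unit mass at $z=0$ in (12) gives $\mathcal R\gtrsim1/M$ for every $K\ge2$.

Now suppose $\delta\le\delta_K$. Use the coordinates (7), allowing $\alpha=\pi/2$. For large $s$, put $y_j=(j+\frac12)\pi/s$ and $c_j=\cosh y_j$, for $j\in\mathbb Z$. Given a real rational function $w$ bounded on $[1,\infty)$, let $\nu$ place mass

$$
\frac\pi s\,\frac{(-1)^jw(c_j)}{\sinh(y_j/2)}\quad\text{at }z(y_j).\tag{14}
$$

The indices $j$ and $-1-j$ contribute equal masses at the same point. By (7),

$$
\Lambda=\frac\pi s\sum_j|w(c_j)|\sqrt{\frac2{c_j+\beta}}\le C\sup_{[1,\infty)}|w|.
$$

Both $m_k$ and $\Delta$ have the form $\frac\pi s\sum_j(-1)^jG(y_j)$, with respective odd functions

$$
G_k=\frac{2\sinh(y/2)}{c+\beta}\,w(c)z^k,\qquad G_\Delta=\frac{2\sinh(y/2)}{c-c_*}\,w(c).
$$

Apply the residue theorem to $G(y)/\cos(sy)$ on $|\operatorname{Im}y|\le t$, using vertical sides at multiples of $\pi/s$. These sides contribute nothing in the limit. When the poles of $G$ in this strip are simple and avoid its boundary,

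$$
\frac\pi s\sum_j(-1)^jG(y_j)=2\pi\sum_{0<\operatorname{Im}y<t}\frac{\operatorname{Res}_yG}{\cos(sy)}-i\int_{\mathbb R+it}\frac{G(y)}{\cos(sy)}\,dy.\tag{15}
$$

On the line $y=x+i\pi/2$, we have $c=i\sinh x$ and

$$
z=-e^{-i\vartheta(x)},\qquad \vartheta(x)=2\arctan\frac{\sinh x}{\beta},\qquad \frac1{\cos(sy)}=2e^{-\pi s/2}e^{isx}\{1+O(e^{-\pi s})\}.
$$

We will also use that $2\sinh(y/2)/(c-\cos t)$ has residue $1/\cos(t/2)$ at $y=it$.

**The case $\delta<\delta_K$.** Choose

$$
w(c)=\frac{c(c^2+\gamma)}{(c+\beta)^3},\qquad \gamma=\max(\beta^2-2,0).
$$

Equation (15), with $t=\pi/2$, gives

$$
\Delta=\frac{2\pi w(c_*)}{\cos(\alpha/2)\cosh(s\alpha)}+O(e^{-\pi s/2}).\tag{16}
$$

Since $w(c_*)>0$, we have $|\Delta|\gtrsim e^{-s\alpha}$.

We claim that

$$
\sup_k|m_k|\le Cs^{-1/2}e^{-\pi s/2}.\tag{17}
$$

Put $f(x)=G_0(x+i\pi/2)$. Both $f$ and $f'$ decay exponentially. By (15), it suffices to show that $\int f(x)e^{i(sx-k\vartheta(x))}dx=O(s^{-1/2})$, uniformly in $k$.

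We have $\vartheta'>0$ and

$$
(\log\vartheta')'=\tanh x\,\frac{\beta^2-2-\sinh^2x}{\beta^2+\sinh^2x}.
$$

Thus $\vartheta'$ has at most four intervals of monotonicity. Our choice of $w$ ensures that $|f|\le C|(\log\vartheta')'|$.

Where $|s-k\vartheta'|\le\sqrt s$, the value of $\log\vartheta'$ lies in an interval of length $O(s^{-1/2})$. The integral of $|f|$ over this set is therefore $O(s^{-1/2})$.

The complement splits into at most eight intervals on which the derivative of the phase is monotone and exceeds $\sqrt s$ in absolute value. Integration by parts bounds each contribution by $Cs^{-1/2}(\sup|f|+\int|f'|)$. This proves (17).

Choose $se^{\pi s}=M$. Then $\Xi=O(1)$, and (12) gives

$$
\mathcal R\gtrsim e^{-2s\alpha}\asymp(\log M/M)^\omega.
$$

**The case $\delta=\delta_K$.** Here $c_*=0$. Choose

$$
w(c)=\frac{\epsilon}{c^2-\epsilon^2},\qquad \epsilon=\sin(1/s).
$$

In (15) with $t=\pi/2$, the only pole of $G_k$ is at $i(\pi/2-1/s)$, and its residue is bounded uniformly in $k$ and $s$. Moreover,

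$$
\int|w(i\sinh x)|\,dx\le\int\frac{\epsilon}{x^2+\epsilon^2}\,dx=\pi.
$$

Hence $\mu\le Ce^{-\pi s/2}$.

For $\Delta$, use $t=3\pi/4$ and the decomposition

$$
\frac{w(c)}c=\frac1\epsilon\left(\frac{1/2}{c-\epsilon}+\frac{1/2}{c+\epsilon}-\frac1c\right).
$$

The three poles are at $i(\pi/2-1/s)$, $i(\pi/2+1/s)$ and $i\pi/2$. They give

$$
\Delta=\big\{4\sqrt2\,\pi(\cosh1-1)+o(1)\big\}\,se^{-\pi s/2}.
$$

Choose $e^{\pi s}=M$. Again $\Xi=O(1)$, and (12) gives $\mathcal R\gtrsim(\log M)^2/M$. ∎

### A.6 Proof of the Lower Bound in Theorem 4.1

Fix $K\ge3$ and let $\delta\to0$ under (9). Use (14) with

$$
w=1,\qquad \sigma^2=\delta,\qquad e^{\pi s}=M/\delta^2.
$$

Since $\alpha^2\sim2(1+\beta)\delta$, we have $s\alpha\to\tau$. The boundary integrals in (15) are $O(e^{-\pi s/2})$, uniformly for $c_*\ge1/2$. Therefore

$$
\frac{M\mu^2}{\sigma^2}=O(\delta),\qquad \Delta\to\frac{2\pi}{\cosh\tau}.
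$$

By (7),

$$
\sqrt\delta\,\Gamma=\pi s\sqrt\delta\sum_{j\in\mathbb Z}\frac{\sqrt{2(c_j+\beta)}}{s^2(c_j-c_*)}.
$$

The summands are bounded by $C/(j+\frac12)^2$, because $c_j-c_*\ge c_j-1$. Dominated convergence and the partial fraction expansion of $\tanh$ give

$$
\sqrt\delta\,\Gamma\longrightarrow2\pi\tau\sum_{j\in\mathbb Z}\frac1{(j+\frac12)^2\pi^2+\tau^2}=2\pi\tanh\tau.
$$

The right side of (13) consequently tends to $1+1/\sinh^2\tau=\coth^2\tau$, uniformly in $N$. Together with Appendix A.2, this shows that the best guaranteed efficiency under (9) converges to $\tanh^2\tau$.

That efficiency is nondecreasing in $M$. Taking $\tau$ on either side of $\operatorname{artanh}\sqrt\eta$ shows that $(\alpha/\pi)\log M^*\to\operatorname{artanh}\sqrt\eta$. Finally,

$$
\alpha\sim2\sqrt{\frac{(K-1)\delta}{K-2}},
$$

which gives the stated limit. ∎
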